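# ON THE OCCUPANCY PROBLEM FOR ERGODIC MARKOV CHAINS AND REGENERATIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grabchak, Kelbert and Paris found the asymptotics of the expected occupancy probabilities for a regime switching model with finitely many regimes. We extend their theorem to aperiodic regenerative processes with finite mean cycle length. These include all irreducible, aperiodic, positive recurrent Markov chains on a countable alphabet. For a process started at a regeneration, we 1) give an asymptotic formula under a regularly varying bound of index $\alpha\in[0,1]$ on the number of letters of a given capacity, with an additional tail condition only when $\alpha=0$, and 2) give, for Markov chains and $\alpha\in(0,1)$, a necessary and sufficient condition for convergence of the normalized occupancy probabilities, together with all possible limits. No rate of mixing is assumed. For $\alpha\in(0,1)$ we also treat other initial distributions and stationary strongly mixing sequences.

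**Keywords:** occupancy problem, regime switching, Markov chain, regenerative process, regular variation.

## 1. Introduction

Let $Z=(Z_n)_{n\ge1}$ be a stochastic process with values in a countable alphabet $\mathcal A$, and set
$$L_n(x)=\sum_{i=1}^n\mathbf 1\{Z_i=x\}\quad\text{and}\quad L_n=L_n(Z_{n+1}).$$
The expected occupancy probability $\mathbf P\{L_n=r\}$ is the chance that the next letter has appeared exactly $r$ times so far. For $r=0$ it is the expected missing mass, also called the surprise probability. We study its behavior for fixed $r$ as $n\to\infty$, when the observations are dependent.

### 1.1. Related Work

For a summable family $p=(p_x)$, define the counting function $V_p(t)=|\{x:p_x\ge1/t\}|$. Let $\rho$ be regularly varying with index $\alpha\in(0,1)$. If the $Z_n$ are iid with law $p$ and $V_p\sim\rho$, then
$$\mathbf P\{L_n=r\}\sim\kappa_{\alpha,r}\frac{\rho(n)}n,\qquad\text{where }\kappa_{\alpha,r}=\frac{\alpha\Gamma(r+1-\alpha)}{r!}.\tag{1.1}$$
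This goes back to Karlin (1967). See Gnedin, Hansen and Pitman (2007) for a survey, and Decrouez, Grabchak and Paris (2018) for finite sample bounds.

The closest earlier work is Grabchak, Kelbert and Paris (2018), henceforth GKP. In their regime switching model, $X$ is an ergodic Markov chain on a set $A$, with stationary law $\pi$ and initial law $\eta$. Each $a\in A$ carries a distribution $P_a=(p_{a,k})_{k\ge1}$. Given $X$, the $Z_n$ are independent, and $Z_n=(X_n,k)$ with probability $p_{X_n,k}$. Their Theorem 5.1 states that, if $A$ is finite and $V_{P_a}(t)/\rho(t)\to C(a)$ for each $a$, then
$$\lim_{n\to\infty}\frac{n\,\mathbf P_\eta\{L_n=r\}}{\rho(n)}=\kappa_{\alpha,r}\sum_{a\in A}\pi_a^\alpha C(a).\tag{1.2}$$
It also gives versions for $\alpha\in\{0,1\}$. The proof uses exponential concentration and $\min_a\pi_a>0$, and GKP note that their key estimate does not carry over to infinite $A$.

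Later work includes Gaussian limits for the number of distinct letters, again with a finite driving chain (MPRF, 2025), and inequalities for stationary sources (Dębowski, 2026). Estimation from dependent samples is studied by Pananjady, Muthukumar and Thangaraj (2024) and by Nakul, Muthukumar and Pananjady (2026). For finite chains, Norris, Peres and Zhai (2017) bound $\mathbf P\{L_n=0\}$ from above. The range of recurrent chains and regenerative sequences, whose mean is $\sum_{m<n}\mathbf P\{L_m=0\}$, is studied by Chosid and Isaac (1978), Athreya (1985) and Glynn (1985). Chen, Xie and Ying (2013) ask for its order of growth for positive recurrent chains, and treat the iid case. We know of no analogue of (1.2) for general countable chains.

We use the classical idea that visits to a rare state form an approximately compound Poisson process. See Keilson (1966), Rootzén (1988), Hsing, Hüsler and Leadbetter (1988), Aldous (1989) and Erhardsson (1999). Those results approximate distributions. Here we need a local version, valid at a single time, whose errors can be summed over the whole alphabet.

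### 1.2. Regenerative Model

We call $Z$ *regenerative* if it is a concatenation $W_0W_1W_2\cdots$ of independent finite words, where the *cycles* $W_1,W_2,\dots$ are nonempty and identically distributed. The *delay* $W_0$ may be empty, and then $Z$ is *undelayed*. We always assume that the length $\tau=|W_1|$ satisfies
$$\mu=\mathbf E\tau<\infty\quad\text{and}\quad\gcd\{k:\mathbf P\{\tau=k\}>0\}=1.$$
This class contains:

1. every ergodic (irreducible, aperiodic, positive recurrent) chain on a countable set;
2. the regime switching model driven by any such chain;
3. every hidden Markov model driven by such a chain, so that regimes may share letters.

The quantity that replaces $p_x$ in (1.1) is the *capacity* $c_x$, the rate per unit time of cycles containing $x$. With finitely many regimes, the capacity of a rare letter is asymptotic to its stationary probability, which explains (1.2). In general the two differ, and this can change the constant, the dependence on $r$, and the exponent.

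### 1.3. Organization

Section 2 gives finite sample bounds and a local limit theorem that is uniform over the alphabet. Section 3 contains the main asymptotic formula. In Section 4 we derive necessary and sufficient conditions for Markov chains and for the regime switching model, and we recover the theorem of GKP. Section 5 treats strongly mixing sequences. The proofs are in Section 6, and the facts that we need about regular variation are in the Appendix.

### 1.4. Notation

We write $\mathcal R_\alpha$ for the class of locally bounded functions $\rho$ on $[1,\infty)$ that are regularly varying with index $\alpha$ and satisfy $\inf\rho>0$. The letter $K$ denotes a finite constant that may change from line to line. It may depend on $r$, $\rho$ and the law of $Z$, but not on $n$, $t$, $x$ or $\delta$. We write $\delta_\theta$ for the point mass at $\theta$.

## 2. Preliminaries

Let $Z$ be regenerative and let $N_x$ be the number of occurrences of $x$ in $W_1$. The stationary probability and the capacity of $x$ are
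$$\lambda_x=\frac{\mathbf EN_x}\mu\quad\text{and}\quad c_x=\frac{\mathbf P\{N_x\ge1\}}\mu.$$
Thus $c_x\le\lambda_x$ and $V_c\le V_\lambda$. We assume that $c_x>0$ for every $x\in\mathcal A$.

Let $\Pi$ be an independent Poisson process of rate $1/\mu$. Let $Y_x(t)$ be the number of occurrences of $x$ in the first $\Pi(t)$ cycles. The first time at which $Y_x$ exceeds $r$ has density
$$g_{x,r}(t)=\frac1\mu\sum_{i=0}^r\mathbf P\{Y_x(t)=i\}\,\mathbf P\{N_x>r-i\}=\sum_{j=0}^rw_{x,r,j}\,c_xe^{-tc_x}\frac{(tc_x)^j}{j!}.\tag{2.1}$$
Here $w_{x,r,j}$ is the probability that the $(r+1)$th occurrence of $x$ in $W_1W_2\cdots$ lies in the $(j+1)$th cycle containing $x$. The second expression follows by conditioning on the number of jumps of $Y_x$ up to time $t$. Since $\sum_jw_{x,r,j}=1$, there is a $K$ depending only on $r$ such that
$$g_{x,r}(t)\le Kc_xe^{-tc_x/2}\quad\text{and}\quad|g_{x,r}'(t)|\le Kc_x^2e^{-tc_x/2}.\tag{2.2}$$

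For fixed $r\ge0$, write
$$a_x(n)=\mathbf P\{Z_{n+1}=x,\ L_n(x)\le r\},\qquad b_x(n)=\mathbf P\{Z_{n+1}=x,\ L_n(x)=r\},$$
so that $\mathbf P\{L_n=r\}=\sum_xb_x(n)$.

**Lemma 2.1.** *If $Z$ is an undelayed regenerative process, then for all $x$ and all $n\ge1$,*
$$a_x(n)\le(r+1)\mu\min\{c_x,2/n\}\tag{2.3}$$
*and*
$$a_x(n)\le\frac{8\mu(r+1)^2}{n^2c_x}+2(r+1)\mathbf P\{\tau>n/4\}.\tag{2.4}$$

For Markov chains and $r=0$, a bound of order $1/n$ is Proposition 1.7 of Norris, Peres and Zhai (2017). Our proof averages over an intermediate time, a device that also appears in their Lemma 2.1.

**Proposition 2.1.** *If $Z$ is an undelayed regenerative process, then for every $r\ge0$,*
$$\lim_{n\to\infty}\ \sup_{x\in\mathcal A}\ n\,|b_x(n)-g_{x,r}(n)|=0.$$

## 3. Asymptotics For Regenerative Processes

Set $G_r(t)=\sum_xg_{x,r}(t)$. In particular,
$$G_0(t)=\sum_xc_xe^{-tc_x}.$$
For $\alpha=1$ we need a truncated version. Let $N_{x,m}$ be the number of occurrences of $x$ among the first $\min\{m,\tau\}$ letters of $W_1$, and set
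$$\tilde g_{x,r}(n)=\frac1\mu\sum_{i=0}^r\mathbf P\{Y_x(n)=i\}\,\mathbf P\{N_{x,n+1}>r-i\},\qquad\tilde G_r(n)=\sum_x\tilde g_{x,r}(n).$$
Since $\sum_{s\ge0}\mathbf P\{N_{x,m}\le s<N_x\}=\mathbf E(N_x-N_{x,m})$, we have
$$0\le g_{x,r}(n)-\tilde g_{x,r}(n)\le\mathbf P\{\tau>n\},\qquad0\le G_r(n)-\tilde G_r(n)\le\mathbf E(\tau-n)^+.\tag{3.1}$$

**Theorem 3.1.** *Let $Z$ be an undelayed regenerative process, let $\alpha\in[0,1]$ and $\rho\in\mathcal R_\alpha$, and assume that*
$$V_c(2t)-V_c(t)=O(\rho(t)).\tag{3.2}$$
*When $\alpha=0$, assume also that*
$$V_c(t)\,\mathbf P\{\tau>t\}=o(\rho(t)/t).\tag{3.3}$$
*Then, for every $r\ge0$,*
$$\mathbf P\{L_n=r\}=G_r(n)+o(\rho(n)/n)\qquad\text{if }\alpha<1,\tag{3.4}$$
$$\mathbf P\{L_n=r\}=(1+o(1))\,\tilde G_r(n)+o(\rho(n)/n)\qquad\text{if }\alpha=1.\tag{3.5}$$
*Conversely, if an undelayed regenerative process satisfies $\mathbf P\{L_n=r\}=O(\rho(n)/n)$ for one value of $r$, then it satisfies (3.2).*

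For $\alpha>0$, condition (3.2) is equivalent to $V_c=O(\rho)$. It therefore holds whenever the stationary law satisfies $V_\lambda=O(\rho)$, however slowly the process mixes. By the converse, for $\alpha>0$ the theorem covers every undelayed regenerative process whose occupancy probabilities are of order at most $\rho(n)/n$.

We next allow a delay. Recall that the *stationary delay* is the law of $W_0$ under which $Z$ and its regeneration times are jointly stationary. Each $Z_n$ then has law $\lambda$ (Thorisson, 2000).

**Proposition 3.1.** *Let $Z$ be regenerative, let $\alpha\in(0,1)$ and $\rho\in\mathcal R_\alpha$, and assume that $V_c=O(\rho)$. Then (3.4) holds under either of the following conditions:*

*(a) $\mathbf P\{|W_0|>n\}=o(\rho(n)/n)$, which is the case if $\mathbf E|W_0|<\infty$;*

*(b) $V_\lambda=O(\rho)$, and the law of $W_0$ is bounded by a constant multiple of the stationary delay.*

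The following examples show that both endpoints in Theorem 3.1 need their special treatment. They are verified in Section 6.2.

**Example 3.1.** Let $W_1=(1,2,\dots,\tau)$, where $\tau$ is aperiodic and $\mathbf P\{\tau\ge x\}/\mu\sim D/(x\log^2x)$ for some $D>0$. Then $Z$ is an ergodic Markov chain, $c_x=\lambda_x$, and $V_\lambda(t)\sim Dt/\log^2t$. Without delay,
$$\mathbf P\{L_n=0\}\sim\frac{2D\log\log n}{\log^2n},\qquad\text{whereas}\qquad G_0(n)\sim\frac D{\log n}.$$
So the truncation in (3.5) cannot be removed.

**Example 3.2.** For $x,j\ge1$, let $q_x=e^{-\sqrt x}/4$, $d_j=16^j$ and $n_j=\lceil1/q_{d_j}\rceil$. Define $W_1$ as follows.

- With probability $2^{-j}q_{d_j}$, it is the word of length $n_j+1$ made of zeros followed by $d_j,d_j-1,\dots,1$.
- With probability $q_x-\sum_{j:d_j\ge x}2^{-j}q_{d_j}$, it is the single letter $x$.
- Otherwise, it is the single letter $0$.

Then $\mu<\infty$ and (3.2) holds with $\rho(t)=1+\log t$, but (3.4) fails for the undelayed process. So (3.3) cannot be removed.

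## 4. Markov Chains and the Regime Switching Model

Consider the regime switching model driven by an arbitrary ergodic chain $X$ on a finite or countably infinite set $A$. The alphabet is $\mathcal A=\{(a,k):p_{a,k}>0\}$. If $p_{a,1}=1$ for all $a$, then $Z$ is a copy of $X$. Thus this section covers all ergodic Markov chains.

Fix $o\in A$ and start a new cycle at each visit of $X$ to $o$. Then $Z$ is regenerative, and it is undelayed under the law $\mathbf P_o$ with $X_1=o$. For $a\ne o$, let $\gamma_a$ be the probability that $X$, started at $a$, reaches $o$ before returning to $a$. Put $\gamma_o=1$.

By the strong Markov property, each occurrence of $x=(a,k)$ is the last one in its cycle with the same probability $\theta_x$. It solves $\theta_x=\gamma_a+(1-\gamma_a)(1-p_{a,k})\theta_x$. Hence, given $N_x\ge1$, the variable $N_x$ is geometric with mean $1/\theta_x$, and
$$\theta_x=\frac{\gamma_a}{\gamma_a+(1-\gamma_a)p_{a,k}},\quad\lambda_x=\pi_ap_{a,k},\quad c_x=\lambda_x\theta_x,\quad w_{x,r,j}=\binom rj\theta_x^j(1-\theta_x)^{r-j}.\tag{4.1}$$
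For $\theta\in[0,1]$, define
$$H_{\alpha,r}(\theta)=\sum_{j=0}^r\binom rj\theta^j(1-\theta)^{r-j}\kappa_{\alpha,j}.$$

**Theorem 4.1.** *In this setting, let $\alpha\in(0,1)$ and $\rho\in\mathcal R_\alpha$. The following are equivalent.*

*(i) For every $r\ge0$, the sequence $n\mathbf P_o\{L_n=r\}/\rho(n)$ has a finite limit.*

*(ii) As $t\to\infty$, the measures $\Lambda_t=\rho(t)^{-1}\sum_{x:c_x\ge1/t}\delta_{\theta_x}$ converge weakly to a finite measure $\Lambda$ on $[0,1]$.*

*In this case,*
$$\lim_{n\to\infty}\frac{n\,\mathbf P_o\{L_n=r\}}{\rho(n)}=\int_{[0,1]}H_{\alpha,r}(\theta)\,\Lambda(\mathrm d\theta).\tag{4.2}$$
*Every finite measure $\Lambda$ on $[0,1]$ arises from some ergodic Markov chain. Further, for $m\in[0,\infty)$, we have $n\mathbf P_o\{L_n=0\}/\rho(n)\to m\kappa_{\alpha,0}$ if and only if $V_c(t)/\rho(t)\to m$.*

Call $\eta$ *dominated* if $\sup_a\eta_a/\pi_a<\infty$. This includes $\pi$ and all finitely supported laws. By Proposition 3.1, under (ii) we may replace $\mathbf P_o$ by $\mathbf P_\eta$ in (4.2) for every finitely supported $\eta$. If $V_\lambda=O(\rho)$, we may do so for every dominated $\eta$.

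The next two results say exactly when (1.1) and (1.2) remain true.

**Corollary 4.1.** *Let $\alpha\in(0,1)$, $\rho\in\mathcal R_\alpha$ and $V_\lambda\sim\rho$, and let $\eta$ be dominated. Under $\mathbf P_\eta$, relation (1.1) holds for all $r$ if and only if it holds for $r=0$, if and only if*
$$|\{x:\lambda_x\ge1/t,\ \theta_x<1-\varepsilon\}|=o(\rho(t))\quad\text{for every }\varepsilon\in(0,1).\tag{4.3}$$

**Corollary 4.2.** *Let $\alpha\in(0,1)$ and $\rho\in\mathcal R_\alpha$. Assume that $V_{P_a}(t)/\rho(t)\to C(a)$ for each $a$, and that $S=\sum_a\pi_a^\alpha C(a)<\infty$. Under $\mathbf P_o$, relation (1.2) holds for all $r$ if and only if $V_c(t)/\rho(t)\to S$. If*
$$\frac1{\rho(t)}\sum_aV_{P_a}(\pi_at)\to S,\tag{4.4}$$
*then (1.2) holds for every dominated $\eta$.*

Condition (4.4) depends on the chain only through $\pi$, and it is automatic for finite $A$. With infinitely many regimes, the tail of $\pi$ competes with those of the $P_a$, and there is a phase transition.

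**Corollary 4.3.** *Let $P_a=P=(p_k)$ for all $a$. Assume that $V_P(t)\sim Ct^\alpha$ and $V_\pi(t)\sim Bt^\beta$, with $\alpha,\beta\in(0,1)$ and $B,C>0$. Assume also that $\gamma_a\to\gamma\in(0,1]$ as $\pi_a\to0$, and put $\vartheta_k=\gamma/(\gamma+(1-\gamma)p_k)$. For every dominated $\eta$ and every $r\ge0$,*
$$\mathbf P_\eta\{L_n=r\}\sim\begin{cases}\kappa_{\alpha,r}\,C\big(\sum_a\pi_a^\alpha\big)\,n^{\alpha-1}&\text{if }\beta<\alpha,\\[2pt]\kappa_{\alpha,r}\,\alpha BC\,n^{\alpha-1}\log n&\text{if }\beta=\alpha,\\[2pt]B\big(\sum_k(p_k\vartheta_k)^\beta H_{\beta,r}(\vartheta_k)\big)\,n^{\beta-1}&\text{if }\beta>\alpha.\end{cases}$$

**Example 4.1.** Let $Z=X$ be the Metropolis chain for Zipf's law $\pi_a=a^{-s}/\zeta(s)$, where $a\ge1$ and $s>1$. It moves from $a$ to $a+1$ with probability $\pi_{a+1}/(2\pi_a)$, moves from $a\ge2$ to $a-1$ with probability $1/2$, and otherwise stays put. With $o=1$, the gambler's ruin formula gives, for $a\ge2$,
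$$\frac1{c_a}=\sum_{b=2}^a\frac2{\pi_b}\sim\frac{2\zeta(s)}{s+1}a^{s+1}.$$
Thus $\theta_a\to0$ and $\Lambda$ is concentrated at $0$. With $\alpha=1/(s+1)$, Theorem 4.1 yields
$$\mathbf P_1\{L_n=r\}\sim\alpha\Gamma(1-\alpha)\Big(\frac{s+1}{2\zeta(s)}\Big)^\alpha n^{\alpha-1}.$$
The constant does not depend on $r$, and the index differs from the index $1/s$ of an iid sample from $\pi$.

Finally, we return to finitely many regimes, now including the endpoints.

**Corollary 4.4.** *Let $A$ be finite, $\alpha\in[0,1]$ and $\rho\in\mathcal R_\alpha$. Assume that $V_{P_a}(2t)-V_{P_a}(t)=O(\rho(t))$ for each $a$. Put $\Phi_{a,r}(t)=\sum_kp_{a,k}e^{-tp_{a,k}}(tp_{a,k})^r/r!$. For every $\eta$ and every $r\ge0$,*
$$\mathbf P_\eta\{L_n=r\}=(1+o(1))\sum_a\pi_a\Phi_{a,r}(\pi_an)+o(\rho(n)/n).$$

**Remark 4.1.** The asymptotics of $\Phi_{a,r}$ under regular variation are classical (Gnedin, Hansen and Pitman, 2007). Inserting them gives the limits of GKP for all $\alpha\in[0,1]$. For $\alpha=0$, take $\rho$ to be their function $\ell_0$, so that the normalization is $\ell_0(n)/n$, as in their appendix. Their hypothesis forces $(\varepsilon/2,\varepsilon]$ to contain some $p_{a,k}$ for all small $\varepsilon$, so $\liminf\ell_0>0$ as required.

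## 5. Strongly Mixing Processes

Under stationarity, blocks can replace cycles. Let $Z$ be stationary with marginal law $\lambda$. Let $\omega(l)$ be the supremum of $|\mathbf P(E\cap E')-\mathbf P(E)\mathbf P(E')|$ over all $m$, all $E\in\sigma(Z_i:i\le m)$ and all $E'\in\sigma(Z_i:i\ge m+l)$. The process is *strongly mixing* if $\omega(l)\to0$. In that case put
$$l_n=\lceil n^{1/2}\rceil,\qquad m_n=\big\lceil\max\{n^{3/4},\,n\,\omega(l_n)^{1/2}\}\big\rceil.$$
Let $G_r^{(n)}$ be the function $G_r$ computed from the word $W_1=(Z_1,\dots,Z_{m_n})$, that is, with $\mu=m_n$ and $N_x=L_{m_n}(x)$.

**Theorem 5.1.** *Let $Z$ be stationary and strongly mixing. Let $\alpha\in(0,1)$, $\rho\in\mathcal R_\alpha$ and $V_\lambda=O(\rho)$. Then, for every $r\ge0$,*
$$\mathbf P\{L_n=r\}=G_r^{(n)}(n)+o(\rho(n)/n).$$

## 6. Proofs

### 6.1. Proofs for Section 2

Let $Z$ be undelayed and fix $r$. Call $S_0=0$ and $S_j=|W_1|+\dots+|W_j|$ the *epochs*, and let $u(m)$ be the probability that $m$ is an epoch. The renewal theorem of Erdős, Feller and Pollard (1949) gives $u(m)\to1/\mu$. Since $\mu<\infty$, we also have $\mathbf P\{\tau>t\}=o(1/t)$.

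Let $u_{x,i}(m)=\mathbf P\{m\text{ is an epoch},\ L_m(x)=i\}$. Let $f_{x,s}(k)$ be the probability that $W_1$ has its $(s+1)$th occurrence of $x$ at position $k$, and put $F_x(k)=\sum_{s=0}^rf_{x,s}(k)$. Then
$$\sum_xF_x(k)\le\mathbf P\{\tau\ge k\},\quad\sum_kF_x(k)\le(r+1)\mu c_x,\quad\sum_{k>y}F_x(k)\le(r+1)\mathbf P\{\tau>y\}.\tag{6.1}$$
Decomposing at the last epoch not exceeding $n$ gives
$$b_x(n)=\sum_{i=0}^r\sum_{k=1}^{n+1}u_{x,i}(n+1-k)\,f_{x,r-i}(k).\tag{6.2}$$
On the other hand,
$$\tilde g_{x,r}(n)=\sum_{i=0}^r\sum_{k=1}^{n+1}\frac{\mathbf P\{Y_x(n)=i\}}\mu\,f_{x,r-i}(k),\tag{6.3}$$
and $g_{x,r}(n)$ is the same sum extended over all $k\ge1$.

*Proof of Lemma 2.1.* The same decomposition gives $a_x(n)\le\sum_kF_x(k)\le(r+1)\mu c_x$. Also $\sum_{m\ge0}a_x(m)=r+1$, because this sum counts the first $r+1$ occurrences of $x$.

For an integer $t\in[0,n]$, let $\sigma$ be the first epoch larger than $t$. For $s>t$,
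$$\mathbf P\{\sigma=s\}=\sum_{j=0}^tu(j)\mathbf P\{\tau=s-j\}\le\mathbf P\{\tau\ge s-t\}.$$
If $\sigma=s\le n$, the event defining $a_x(n)$ implies the event defining $a_x(n-s)$ for the process restarted at $s$. If $\sigma>n$, position $n+1$ lies in a cycle that begins just after an epoch $j\le t$. This second case contributes at most $\sum_{j\le t}F_x(n+1-j)$. Hence, by (6.1),
$$a_x(n)\le\sum_{s=t+1}^n\mathbf P\{\tau\ge s-t\}\,a_x(n-s)+(r+1)\mathbf P\{\tau>n-t\}.\tag{6.4}$$
Summing over $t=0,\dots,n$ gives $(n+1)a_x(n)\le2(r+1)\mu$, which proves (2.3).

Let $T$ be the time of the $(r+1)$th occurrence of $x$. It is no later than the end of the $(r+1)$th cycle containing $x$, so Wald's identity gives $\mathbf ET\le(r+1)/c_x$. Therefore
$$\sum_{m\ge n/2}a_x(m)\le(r+1)\mathbf P\{T>n/2\}\le\frac{2(r+1)^2}{nc_x}.$$
Now average (6.4) over the integers $t\in[0,n/4]$, of which there are more than $n/4$. The terms with $s\le n/2$ contribute at most $(4\mu/n)\sum_{m\ge n/2}a_x(m)$. The terms with $s>n/2$ contribute at most $(r+1)\mathbf P\{\tau>n/4\}$, and so does the last term of (6.4). This proves (2.4). ∎

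*Proof of Proposition 2.1.* Fix $M\ge1$. By (2.2) and (2.4), uniformly over $x$ with $nc_x>M$,
$$n\big(b_x(n)+g_{x,r}(n)\big)\le K/M+o(1),$$
where $K$ does not depend on $M$. It thus suffices to prove uniform convergence over $x$ with $nc_x\le M$. All $o(1)$ terms below are uniform over these $x$.

Fix $\varepsilon\in(0,1/4)$, and put $j_-=\lfloor(1-3\varepsilon)n/\mu\rfloor$ and $j_+=\lceil(1+\varepsilon)n/\mu\rceil$. Let $U$ be the number of occurrences of $x$ in the first $j_-$ cycles. By the law of large numbers, the event
$$\{S_{j_-}\le(1-2\varepsilon)n,\quad S_{j_+}\ge n,\quad j_-\le\Pi(n)\le j_+\}$$
has probability tending to $1$, and it does not involve $x$. The probability that $x$ occurs in one of the cycles $j_-+1,\dots,j_+$ is at most $(j_+-j_-)\mu c_x\le4\varepsilon M+o(1)$. So, outside an event of probability at most $4\varepsilon M+o(1)$,
$$L_m(x)=U=Y_x(n)\quad\text{for all }m\in[(1-\varepsilon)n,n].$$

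Condition on the first $j_-$ cycles, which determine $U$. On $\{S_{j_-}\le(1-2\varepsilon)n\}$, any such $m$ is an epoch with conditional probability $u(m-S_{j_-})$. This equals $1/\mu+o(1)$, because $m-S_{j_-}\ge\varepsilon n$. Consequently, uniformly in these $m$ and in $i\le r$,
$$\Big|u_{x,i}(m)-\frac{\mathbf P\{Y_x(n)=i\}}\mu\Big|\le8\varepsilon M+o(1).$$
Use this in (6.2) for $k\le\varepsilon n$, and bound the terms with $k>\varepsilon n$ by (6.1). We get
$$n|b_x(n)-g_{x,r}(n)|\le(8\varepsilon M+o(1))(r+1)\mu M+2(r+1)\,n\mathbf P\{\tau>\varepsilon n\}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 6.2. Proofs for Section 3

*Proof of Theorem 3.1.* If $\alpha>0$, then $V_c=O(\rho)$ by (A.3), so (3.3) holds in this case too. Since $V_c(n)\le V_c(n/4)+K\rho(n)$, in all cases
$$V_c(n)\,\mathbf P\{\tau>n/4\}=o(\rho(n)/n).\tag{6.5}$$
Fix $\delta\in(0,1)$. Call $x$ *frequent* if $nc_x>1/\delta$, *rare* if $nc_x<\delta$, and *intermediate* otherwise.

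By Lemma A.1 there are $O(\rho(n))$ intermediate letters. Proposition 2.1 and (3.1) then give
$$\sum_{x\text{ intermediate}}\big(|b_x(n)-g_{x,r}(n)|+|b_x(n)-\tilde g_{x,r}(n)|\big)=o(\rho(n)/n).\tag{6.6}$$
By (2.2), (2.4), (A.1) and (6.5),
$$\sum_{x\text{ frequent}}\big(b_x(n)+g_{x,r}(n)\big)\le\big(K\delta^{1/2}+o(1)\big)\rho(n)/n.\tag{6.7}$$
If $\alpha<1$, then (2.2), (2.3) and (A.2) give
$$\sum_{x\text{ rare}}\big(b_x(n)+g_{x,r}(n)\big)\le K\delta^{(1-\alpha)/2}\rho(n)/n.$$
Letting $n\to\infty$ and then $\delta\to0$ proves (3.4).

Now let $\alpha=1$, where the rare letters need not be negligible. The first $n$ letters lie in the first $n$ cycles, so $\mathbf P\{L_n(x)\ge1\}\le n\mu c_x$. Hence, for $m\le n$,
$$|u_{x,i}(m)-u(m)\mathbf 1\{i=0\}|\le n\mu c_x,\qquad|\mathbf P\{Y_x(n)=i\}-\mathbf 1\{i=0\}|\le nc_x.$$
Put $\varphi(k)=\sum_{x\text{ rare}}f_{x,r}(k)$. By (6.1)–(6.3),
$$\Big|\sum_{x\text{ rare}}\big(b_x(n)-\tilde g_{x,r}(n)\big)\Big|\le\sum_{k=1}^{n+1}\Big|u(n+1-k)-\frac1\mu\Big|\varphi(k)+K\sum_{x\text{ rare}}nc_x^2.$$
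The last term is at most $K\delta^{1/2}\rho(n)/n$ by (A.1).

For rare $x$ we have $\mathbf P\{Y_x(n)=0\}\ge1/e$, so (6.3) gives $\sum_{k\le n+1}\varphi(k)\le e\mu\tilde G_r(n)$. Also $\varphi(k)\le\mathbf P\{\tau\ge k\}$ by (6.1). For any fixed integer $J$, the first sum on the right is therefore at most
$$e\mu\,\tilde G_r(n)\sup_{m\ge J}|u(m)-1/\mu|+J\,\mathbf P\{\tau>n+1-J\}.$$
The second term here is $o(1/n)$. Combine these bounds with (6.6) and (6.7), divide by $\tilde G_r(n)+\rho(n)/n$, and let $n\to\infty$. Letting $J\to\infty$ and $\delta\to0$ then proves (3.5).

For the converse, (2.1) shows that $ng_{x,r}(n)\ge e^{-4}/r!$ whenever $1\le nc_x\le4$. By Proposition 2.1, for all large $n$,
$$n\,\mathbf P\{L_n=r\}\ge\frac{e^{-4}}{2\,r!}\big(V_c(n)-V_c(n/4)\big).$$
Taking $n=\lceil2t\rceil$ gives (3.2). ∎

*Proof of Proposition 3.1.* Let $\mathbf P^0$ and $a_x$ refer to the undelayed process. By (2.2), (2.3) and (A.4),
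$$\mathbf P^0\{L_n\le r\}+G_r(n)\le K\rho(n)/n,\qquad|G_r'(t)|\le K\rho(t)/t^2.\tag{6.8}$$
For every word $w$ of length $s\le n/2$, it follows that
$$\mathbf P\{L_n=r\mid W_0=w\}\le\mathbf P^0\{L_{n-s}\le r\}\le K\rho(n)/n,$$
with $K$ independent of $w$. For fixed $w$, (2.4) gives
$$\big|\mathbf P\{L_n=r\mid W_0=w\}-\mathbf P^0\{L_{n-s}=r\}\big|\le\sum_{x\text{ in }w}a_x(n-s)=o(1/n).$$
Moreover, $\mathbf P^0\{L_{n-s}=r\}=G_r(n)+o(\rho(n)/n)$ by (3.4) and (6.8). Bounded convergence with respect to the law of $W_0$ now yields
$$\mathbf P\{L_n=r,\ |W_0|\le n/2\}=G_r(n)+o(\rho(n)/n).$$
It remains to show that $\mathbf P\{L_n\le r,\ |W_0|>n/2\}=o(\rho(n)/n)$. Under (a) this is immediate.

Under (b) we may assume that the delay is stationary. The epochs are now $|W_0|+S_j$. Fix $x$. For integers $t\in[0,n/4]$, let $E_t$ be the event that

- $Z_{n+t+1}=x$,
- $x$ occurs at most $r$ times among $Z_{t+1},\dots,Z_{t+n}$, and
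- $[t,t+n/2]$ contains no epoch.

These events have equal probabilities, and at most $r+1$ of them can occur together. Each implies that $[n/4,n/2]$ contains no epoch. By stationarity, the latter event has probability $\varepsilon_n\to0$. Hence $\mathbf P(E_0)\le\min\{\lambda_x,4(r+1)\varepsilon_n/n\}$. Summing over $x$ and applying (A.2) to $\lambda$, we get, for every $\delta\in(0,1)$,
$$n\,\mathbf P\{L_n\le r,\ |W_0|>n/2\}\le K\delta^{(1-\alpha)/2}\rho(n)+4(r+1)\varepsilon_nV_\lambda(n/\delta).$$
Divide by $\rho(n)$, and let $n\to\infty$ and then $\delta\to0$. ∎

*Verification of Example 3.1.* Take $\rho(t)=t/(1+\log t)^2$. Here $\tilde G_0(n)=\sum_{x\le n+1}c_xe^{-nc_x}$, and $c_x$ is non-increasing. By Lemma A.1 with $\delta=1$,
$$\tilde G_0(n)=\sum_{V_c(n)<x\le n+1}c_x+O(\log^{-2}n),\qquad G_0(n)=\sum_{x>V_c(n)}c_x+O(\log^{-2}n).$$
Since $V_c(n)\sim Dn/\log^2n$, the two sums are asymptotic to $2D\log\log n/\log^2n$ and $D/\log n$, respectively. Now apply (3.5). ∎

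*Verification of Example 3.2.* The stated probabilities are nonnegative, and their sum is less than $1$ because $\sum_xq_x\le1/2$. We have $\mu\le1+\sum_j2^{-j}q_{d_j}n_j<\infty$, and $c_x=q_x/\mu$ for $x\ge1$. So $V_c(t)=\log^2(t/4\mu)+O(1)$, which gives (3.2). By Lemma A.1, $nG_0(n)=O(\rho(n))$.

In the $j$th long word, the letter $x\in\{1,\dots,d_j\}$ is at position $n_j+2-x$. Thus (6.2) with $r=0$ gives $b_x(n_j)\ge2^{-j}q_{d_j}u_{x,0}(x-1)$. Moreover, $u_{x,0}(x-1)\ge u(x-1)-xq_x\to1/\mu$ as $x\to\infty$. Summing over $x\le d_j$,
$$n_j\mathbf P\{L_{n_j}=0\}\ge(1/\mu+o(1))\,8^j,$$
whereas $\rho(n_j)\sim4^j$. ∎

### 6.3. Proofs for Section 4

*Proof of Theorem 4.1.* Assume (ii). Then $V_c=O(\rho)$, so (3.4) holds. By (4.1), $w_{x,r,j}$ is a continuous function of $\theta_x$. Hence
$$\frac1{\rho(t)}\sum_{x:c_x\ge1/t}w_{x,r,j}\to\int\binom rj\theta^j(1-\theta)^{r-j}\,\Lambda(\mathrm d\theta).$$
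Applying Lemma A.2 to each $j$ in (2.1) gives (4.2), and hence (i).

Assume (i). The converse part of Theorem 3.1 gives (3.2), so (3.4) and (6.8) hold. Thus $tG_r(t)/\rho(t)$ converges as $t\to\infty$ through the reals, for each $r$. Consider the polynomial identity
$$\sum_{r=0}^k(-1)^r\binom kr(1-\theta+\theta z)^r=\theta^k(1-z)^k.$$
Expand both sides in powers of $z$, take $\theta=\theta_x$, and replace $z^j$ by $c_xe^{-tc_x}(tc_x)^j/j!$. Together with Leibniz's rule, this gives
$$\sum_{r=0}^k(-1)^r\binom krg_{x,r}(t)=\theta_x^kc_xe^{-tc_x}\sum_{j=0}^k\binom kj\frac{(-tc_x)^j}{j!}=\frac{\theta_x^kc_x}{k!}\frac{\mathrm d^k}{\mathrm dt^k}\big(t^ke^{-tc_x}\big).$$
Let $\Psi_k(t)=\sum_x\theta_x^kc_xe^{-tc_x}$. As $\sum_xc_x\le1$, we may differentiate termwise, and we obtain
$$\frac1{k!}\frac{\mathrm d^k}{\mathrm dt^k}\big(t^k\Psi_k(t)\big)=\sum_{r=0}^k(-1)^r\binom krG_r(t)=(D_k+o(1))\frac{\rho(t)}t$$
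for some finite $D_k$. The derivatives of $t^k\Psi_k(t)$ of order less than $k$ vanish at $0$. Integrating $k$ times by Karamata's theorem, we find that
$$\frac{t\,\Psi_k(t)}{\rho(t)}\to\frac{k!\,D_k}{\alpha(\alpha+1)\cdots(\alpha+k-1)}.$$
By the converse part of Lemma A.2, $\int\theta^k\Lambda_t(\mathrm d\theta)$ has a finite limit for every $k\ge0$. Polynomials are dense in $C[0,1]$, so (ii) follows. The same two arguments, restricted to $r=k=0$, prove the last assertion of the theorem.

It remains to realize a given $\Lambda$, of total mass $m$. If $m=0$, take a finite chain. Otherwise, choose $c_x\downarrow0$, $x\ge1$, with $V_c\sim m\rho$. Choose $\theta_x\in[1/\log(x+2),1]$ whose empirical distributions converge to $\Lambda/m$. Since $\alpha<1$, we have $\sum_xc_x/\theta_x<\infty$. After discarding finitely many $x$, we may assume that $\sum_x(c_x+c_x/\theta_x)<1$.

Put $\pi_o=1-\sum_xc_x/\theta_x$. Let the chain move from $o$ to $x$ with probability $c_x/\pi_o$, move from $x$ to $o$ with probability $\theta_x$, and otherwise stay put. It is ergodic with $\mu=1/\pi_o$, and it has the prescribed $c_x$ and $\theta_x$. So $\Lambda_t\to\Lambda$. ∎

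*Proof of Corollary 4.1.* By Theorem 3.1 and Proposition 3.1(b), we may work under $\mathbf P_o$.

If (1.1) holds for $r=0$, then $V_c\sim\rho$ by Theorem 4.1. Let $B(t)$ be the left side of (4.3). A letter with $\theta_x<1-\varepsilon$ and $(1-\varepsilon)t<1/\lambda_x\le t$ has $c_x<1/t$. Hence
$$B(t)-B((1-\varepsilon)t)\le V_\lambda(t)-V_c(t)=o(\rho(t)).$$
So $b=\limsup B(t)/\rho(t)\le1$ satisfies $b\le(1-\varepsilon)^\alpha b$, and $b=0$.

If (4.3) holds, then $V_\lambda((1-\varepsilon)t)-o(\rho(t))\le V_c(t)\le V_\lambda(t)$ and $\Lambda_t([0,1-\varepsilon))\to0$, for every $\varepsilon$. Thus $\Lambda_t\to\delta_1$. Since $H_{\alpha,r}(1)=\kappa_{\alpha,r}$, relation (1.1) holds for all $r$. ∎

*Proof of Corollary 4.2.* For fixed $a$ and $\varepsilon>0$, (4.1) shows that $\theta_{(a,k)}\ge1-\varepsilon$ for all but finitely many $k$. So the part of $\Lambda_t$ coming from regime $a$ converges to $\pi_a^\alpha C(a)\delta_1$.

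If $\limsup V_c(t)/\rho(t)\le S$, then the regimes outside a large finite set carry arbitrarily little mass in the limit. Hence $\Lambda_t\to S\delta_1$, and (4.2) becomes (1.2). Conversely, (1.2) for $r=0$ gives $V_c(t)/\rho(t)\to S$ by Theorem 4.1. Finally, $V_c(t)\le V_\lambda(t)=\sum_aV_{P_a}(\pi_at)$, so the last claim follows from the above and Proposition 3.1(b). ∎

*Proof of Corollary 4.3.* We have $V_P(t)\le Kt^\alpha$ and $V_\pi(t)\le Kt^\beta$ for all $t>0$, and
$$V_\lambda(t)=\sum_aV_P(\pi_at)=\sum_kV_\pi(p_kt).$$

If $\beta<\alpha$, then $\sum_a\pi_a^\alpha<\infty$. Dominated convergence gives (4.4) with $\rho(t)=t^\alpha$.

If $\beta>\alpha$, then $\sum_kp_k^\beta<\infty$. Take $\rho(t)=t^\beta$, so that $V_\lambda=O(\rho)$. For fixed $k$, we have $\theta_{(a,k)}\to\vartheta_k$ as $\pi_a\to0$. The part of $\Lambda_t$ coming from these letters therefore converges to $B(p_k\vartheta_k)^\beta\delta_{\vartheta_k}$, and its mass is at most $Kp_k^\beta$. Sum over $k$ by dominated convergence, and apply Theorem 4.1 and Proposition 3.1(b).

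If $\beta=\alpha$, partial summation gives
$$\sum_{a:\pi_a\ge1/t}\pi_a^\alpha=t^{-\alpha}V_\pi(t)+\alpha\int_1^ts^{-\alpha-1}V_\pi(s)\,\mathrm ds\sim\alpha B\log t.$$
For fixed $M$, the regimes with $1\le\pi_at\le M$ contribute $O(t^\alpha)$ to $V_\lambda(t)$. Hence $V_\lambda(t)\sim\alpha BCt^\alpha\log t$. Since $\inf_a\gamma_a>0$, the inequality $\theta_{(a,k)}<1-\varepsilon$ confines $k$ to a finite set independent of $a$. Those letters contribute only $O(t^\alpha)$ to $V_\lambda(t)$. Thus (4.3) holds, and Corollary 4.1 applies. ∎

*Proof of Corollary 4.4.* The right side does not depend on the initial state, so it suffices to work under $\mathbf P_o$ for an arbitrary $o$. By (4.1), $1/c_x-1/\lambda_x=(1-\gamma_a)/(\pi_a\gamma_a)$ is bounded, which gives (3.2). The tail of $\tau$ is exponentially small and $V_c(t)\le t$. Hence (3.3) holds, and $G_r(n)-\tilde G_r(n)=o(1/n)$ by (3.1).

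Put $\gamma_*=\min_a\gamma_a>0$. By (4.1), $\theta_x\ge\gamma_*$ and $1-\theta_x\le K\lambda_x$. So $1-w_{x,r,r}\le K\lambda_x$ and $\lambda_x-c_x\le K\lambda_x^2$. By (2.1) and the mean value theorem,
$$\Big|g_{x,r}(n)-\lambda_xe^{-n\lambda_x}\frac{(n\lambda_x)^r}{r!}\Big|\le K\lambda_x^2e^{-\gamma_*n\lambda_x/2}.$$
Since $\sum_x\lambda_x=1$, dominated convergence shows that the right side sums to $o(1/n)$. Thus $G_r(n)=\sum_a\pi_a\Phi_{a,r}(\pi_an)+o(1/n)$, and Theorem 3.1 completes the proof. ∎

### 6.4. Proofs for Section 5

*Proof of Theorem 5.1.* We combine monotonicity with the standard blocking argument, as in Hsing, Hüsler and Leadbetter (1988). Note that $l_n/m_n$, $m_n/n$ and $n\omega(l_n)/m_n$ all tend to $0$.

Let $c_x$, $Y_x$ and $g_{x,s}$ be computed from the block of length $m_n$, and put $\phi_x=\sum_{s=0}^rg_{x,s}$. Then $c_x\le\lambda_x$, and
$$\sum_{m<k}a_x(m)=\mathbf E\min\{L_k(x),r+1\},\qquad\int_0^k\phi_x(t)\,\mathrm dt=\mathbf E\min\{Y_x(k),r+1\}.\tag{6.9}$$
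By stationarity, $a_x(m)$ is non-increasing in $m$. Together with (2.2), this gives
$$a_x(n)+\phi_x(n)\le K\min\{\lambda_x,1/n\},\qquad|\phi_x'|\le K\lambda_x^2.$$
We claim that $n|a_x(n)-\phi_x(n)|\to0$ uniformly over $x$ with $n\lambda_x\le M$, for each $M$. Given the claim, (A.2) and (A.3) yield $\sum_x|a_x(n)-\phi_x(n)|=o(\rho(n)/n)$. The theorem follows by taking differences in $r$.

To prove the claim, let $k\le2n$ and $j=\lfloor k/m_n\rfloor$. Divide $\{1,\dots,k\}$ into $j$ blocks of length $m_n$ and a remainder. Delete the remainder and the last $l_n$ positions of each block. This changes the count of $x$ with probability at most $(jl_n+m_n)\lambda_x=o(1)$.

The inequality of Volkonskii and Rozanov (1959) states that $|\mathbf E\prod_i\xi_i-\prod_i\mathbf E\xi_i|\le16j\omega(l_n)$, whenever $\xi_1,\dots,\xi_j$ have modulus at most $1$ and depend on successive blocks at distance at least $l_n$. So, uniformly for complex $z$ with $|z|=1$,
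$$\mathbf Ez^{L_k(x)}=(1+y)^j+o(1),\qquad\text{where }y=\mathbf Ez^{N_x}-1.$$
Here $|1+y|\le1$ and $|y|\le2Mm_n/n$. Since $\mathbf Ez^{Y_x(k)}=e^{ky/m_n}$, we have
$$\big|(1+y)^j-\mathbf Ez^{Y_x(k)}\big|\le j|y|^2+|y|=o(1).$$
By Fourier inversion, the two quantities in (6.9) differ by $o(1)$, uniformly in $k\le2n$ and in the $x$ considered.

Let $\varepsilon\in(0,1)$ and $h=\lceil\varepsilon n\rceil$. By monotonicity,
$$h\,a_x(n)\le\sum_{m=n-h}^{n-1}a_x(m)=\int_{n-h}^n\phi_x(t)\,\mathrm dt+o(1)\le h\,\phi_x(n)+K(hM/n)^2+o(1).$$
Summing over $n\le m<n+h$ instead gives the matching lower bound. Thus $n|a_x(n)-\phi_x(n)|\le K\varepsilon M^2+o(1)$. Letting $\varepsilon\to0$ proves the claim. ∎

## Appendix A. Regular variation

We use three facts from Bingham, Goldie and Teugels (1987), for $\rho\in\mathcal R_\alpha$.

- *Potter's bounds* (Theorem 1.5.6). For each $\epsilon>0$ there is a $K_\epsilon$ such that $\rho(s)/\rho(t)\le K_\epsilon\max\{(s/t)^{\alpha+\epsilon},(s/t)^{\alpha-\epsilon}\}$ for all $s,t\ge1$.
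- *Karamata's theorem* (Proposition 1.5.8). Let $\alpha+j>0$. If $f$ is locally integrable and $f(t)=(d+o(1))t^{j-1}\rho(t)$, then $\int_0^tf=(d/(\alpha+j)+o(1))t^j\rho(t)$.
- *The Tauberian and monotone density theorems* (Theorems 1.7.1′ and 1.7.2b). Let $\alpha\in(0,1)$, let $m\ge0$, and let $h\ge0$ be monotone. If $t\int_0^\infty e^{-ts}h(s)\,\mathrm ds=(m\Gamma(1-\alpha)+o(1))\rho(t)$, then $h(1/t)=(m+o(1))\rho(t)$.

The next two lemmas are routine variants of estimates in Gnedin, Hansen and Pitman (2007). In both, $p=(p_x)$ is a summable family in $(0,1]$.

**Lemma A.1.** *Let $\alpha\in[0,1]$, $\rho\in\mathcal R_\alpha$ and $V_p(2t)-V_p(t)=O(\rho(t))$. For fixed $\delta\in(0,1]$, the number of $x$ with $\delta\le tp_x\le1/\delta$ is $O(\rho(t))$. Further, for all $t\ge1$ and $\delta\in(0,1]$,*
$$\sum_{tp_x>1/\delta}(tp_x)^{-1}+\sum_{tp_x<\delta}(tp_x)^2\le K\delta^{1/2}\rho(t),\tag{A.1}$$
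$$\sum_{tp_x<\delta}tp_x\le K\delta^{(1-\alpha)/2}\rho(t)\qquad\text{if }\alpha<1,\tag{A.2}$$
$$V_p(\delta t)\le K\delta^{\alpha/2}\rho(t)\qquad\text{if }\alpha>0,\tag{A.3}$$
$$\sum_x\min\{p_x,1/t\}\le K\rho(t)/t\qquad\text{if }0<\alpha<1.\tag{A.4}$$

*Proof.* For $j\ge0$, put $y=2^j/t$. The letters with $2^j\le1/p_x<2^{j+1}$ satisfy $1/(2y)<tp_x\le1/y$. By Potter's bounds, their number is at most
$$K\rho(2^j)\le KK_\epsilon\,\rho(t)\max\{y^{\alpha+\epsilon},y^{\alpha-\epsilon}\}.$$
The first claim involves only a bounded number of values of $j$. Summing geometric series in $j$, with $\epsilon=1/2$, $(1-\alpha)/2$ and $\alpha/2$, gives (A.1), (A.2) and (A.3), respectively. The last two, with $\delta=1$, give (A.4). ∎

**Lemma A.2.** *Let $\alpha\in(0,1)$, $\rho\in\mathcal R_\alpha$ and $m\in[0,\infty)$. For weights $v_x\in[0,1]$, put $V(t)=\sum_xv_x\mathbf 1\{p_x\ge1/t\}$. If $V(t)/\rho(t)\to m$, then for each $j\ge0$,*
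$$\frac t{\rho(t)}\sum_xv_xp_xe^{-tp_x}\frac{(tp_x)^j}{j!}\to m\,\kappa_{\alpha,j}.$$
*Conversely, this relation for $j=0$ implies that $V(t)/\rho(t)\to m$.*

*Proof.* With $\psi(s)=s^{j+1}e^{-s}/j!$, Fubini's theorem gives
$$\sum_xv_x\psi(tp_x)=\int_0^\infty\psi'(s)V(t/s)\,\mathrm ds.$$
By Potter's bounds and dominated convergence, the right side divided by $\rho(t)$ tends to $m\int_0^\infty\psi'(s)s^{-\alpha}\,\mathrm ds=m\kappa_{\alpha,j}$.

Conversely, integrating the relation for $j=0$ by Karamata's theorem gives
$$t\int_0^\infty e^{-ts}V(1/s)\,\mathrm ds=\sum_xv_x(1-e^{-tp_x})=(m\Gamma(1-\alpha)+o(1))\rho(t).$$
The Tauberian and monotone density theorems complete the proof. ∎
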